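\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\mdfdefinestyle{boxed}{skipabove=6pt,skipbelow=6pt,backgroundcolor=black!5,hidealllines=true}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lone}[1]{\|#1\|_1}
\newcommand{\cU}{\mathcal{U}(X)}
\newcommand{\cL}{\mathcal{L}_1(X)}
\newcommand{\xlow}{x^{\mathrm{low}}}

\begin{document}

\title{Strong Duality for a Multiple-Good Monopolist\\ via First-Order Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the strong duality theorem of Daskalakis, Deckelbaum and Tzamos for selling $n$ goods to one additive buyer whose type lies in a bounded box. We maximize one smooth function of the lotteries and prices on a finite menu, and read a transportation plan off the first-order conditions. A passage to the limit then gives the whole theorem: the primal and dual values are equal, both are attained, and some optimal plan satisfies a separate dominance condition on each marginal. No separation, minimax or duality theorem is invoked. We also give a short proof, without duality, of the same authors' characterization of optimal finite menus, for mechanisms in essential form that leave no rent to the lowest type.
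\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a monopolist who sells $n$ goods to a single additive buyer and wishes to maximize expected revenue. The buyer's values are drawn from a known, suitably differentiable density on a bounded box. Daskalakis, Deckelbaum and Tzamos~\cite{DDT17} showed that optimality in this problem can always be certified by a transportation plan. They write revenue as the integral of the buyer's utility against a signed measure $\mu$. Their main theorem says that the optimal revenue is the least $\ell_1$ cost of moving the positive part $\mu_+$ onto the negative part $\mu_-$, when upward moves and mean-preserving spreads are free.

The proofs of this theorem that we know all obtain the plan from an infinite-dimensional duality theorem. We show that it can be obtained by differentiating a function of finitely many variables. We describe the argument next, and then discuss related work.

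\paragraph{Strong Duality.} Our main contribution is a proof of the duality theorem (Theorem~\ref{thm:duality}), valid for every finite signed measure of total mass zero on the box. Suppose first that $\mu_+$ has finitely many atoms. We create one menu option for each atom and assign the atom to that option. The types in $\mu_-$ choose among all the options according to the logit rule. We then pick the menu that maximizes the utility of the first group less that of the second.

The first-order condition for a \emph{price} says that the option attracts as much negative mass as its atom has positive mass. This matches $\mu_+$ with $\mu_-$. The first-order condition for a \emph{lottery} says that the cost of the match is a difference of utilities. Together they give a feasible utility function and a feasible plan whose duality gap is as small as we like (Lemma~\ref{lem:finite}). The theorem follows by taking a convergent subsequence.

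The complete proof is in Section~\ref{sec:duality}. Beyond calculus, it uses only Jensen's inequality and the compactness theorems of Arzel\`a--Ascoli and Helly.

\paragraph{Characterization of Optimal Mechanisms.} The second result of~\cite{DDT17} characterizes optimal finite menus by one stochastic dominance condition for each option. Necessity is derived there from strong duality, Strassen's theorem and the equality case of the conditional Jensen inequality. In Section~\ref{sec:menus} we obtain it by perturbing a single option (Theorem~\ref{thm:menu}). We use the normalizations of~\cite{DDT17}: each option is bought with positive probability, and the lowest type gets zero utility. The proof of strong duality does not depend on that section.

\paragraph{Related Work.} The original proof~\cite{DDT17} applies Fenchel--Rockafellar duality in a space of continuous functions. This leads to a problem over pairs of convex functions, and a second argument replaces each pair by one feasible utility function. Kash and Frongillo~\cite{KF16} extend this route to restricted allocations.

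The closest earlier work, and the simplest earlier proof we know of, is by Kleiner and Manelli~\cite{KM19}. They treat the problem as an infinite-dimensional linear program, with the plan as the multiplier on the Lipschitz constraints.\footnote{We rely here on the abstract of~\cite{KM19} and on the account in~\cite{Zho26}. Our comparison concerns the tools required, not the number of lines.} That approach needs a theorem excluding a duality gap in such programs, for instance that of~\cite{GOZ02}, and a verification of its regularity hypothesis. Backhoff-Veraguas and Pammer~\cite{BP22} and Pramenkovi\'c~\cite{Pra25} start instead from the duality theory of weak optimal transport~\cite{GRST17}, and then show that the potentials can be taken convex, increasing and Lipschitz. Kolesnikov et al.~\cite{KSTZ22} use a minimax theorem to obtain a related dual for several bidders. Several of these results are more general than Theorem~\ref{thm:duality}. Our proof is simpler in that it needs neither an abstract duality theorem nor the step that fits such a theorem to the problem. The utility function and the plan in Lemma~\ref{lem:finite} are given by formulas in the maximizing menu.

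Our ingredients have a history. The logit rule is classical~\cite{McF74}. Using its prices to match a given measure with a discrete one is the basis of entropic semi-discrete transport~\cite{GCPB16,TSK21}. An objective like ours, with unconstrained slopes, appears in regularized vector quantile regression~\cite{CCDG22}, and logit menus are used to compute mechanisms in~\cite{DFNPR19}. Bourne et al.~\cite{BGMN26} study convex dominance between a discrete and a continuous measure through tessellations. The idea of replacing separation by the stationarity of a log-sum-exp function is familiar from a proof of Gordan's theorem~\cite[Section~2.2]{BL06}. From~\cite{DDT17} we take the proof of weak duality, the use of Arzel\`a--Ascoli, and the device of sending a type to the coordinatewise minimum of itself and a conditional mean. The observation that $\mu_+$ need not be spread at all is in~\cite[Theorem~6.1]{BP22}. What we believe to be new is the combination of these ingredients into a direct proof of the theorem.

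\section{The Monopolist's Optimization Program}\label{sec:setup}

We recall the setting of~\cite{DDT17}. Types lie in a box $X=\prod_{i=1}^n[\xlow_i,x^{\mathrm{high}}_i]\subset\mathbb{R}^n_{\ge0}$ and have a differentiable density $f$ with bounded derivatives. An \emph{option} is a pair $(p,t)$ consisting of a lottery $p\in[0,1]^n$ and a price $t\in\mathbb{R}$. It gives type $x$ the utility $p\cdot x-t$. We write
\begin{itemize}
\item[-] $\cU$ for the continuous, convex, non-decreasing functions on $X$;
\item[-] $\cL$ for the functions with $u(x)-u(y)\le\Lone{x-y}$ for all $x,y\in X$.
\end{itemize}
The utility functions of incentive compatible (IC) and individually rational (IR) mechanisms are the non-negative members of $\cU\cap\cL$~\cite{Roc87}. Integration by parts~\cite{MV06,DDT17} shows that a mechanism with utility function $u$ earns $\int u\,d\mu-u(\xlow)$. Here $\mu$ is the \emph{transformed measure} of $f$,
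\begin{equation}\label{eq:transformed}
\mu(A)=\mathbb{I}_A(\xlow)+\int_{A\cap\partial X}f(x)\,(x\cdot\hat n)\,d\sigma-\int_A\big(\nabla f(x)\cdot x+(n+1)f(x)\big)\,dx,
\end{equation}
where $\sigma$ is surface measure and $\hat n$ is the outer unit normal. This measure is finite and has $\mu(X)=0$. So an IC and IR mechanism is optimal exactly when $u(\xlow)=0$ and $u$ solves the \emph{primal problem}
\[
\sup_{u\in\cU\cap\cL}\int_X u\,d\mu .
\]
The duality theorem is a statement about this program. Its proof does not use the form~\eqref{eq:transformed} of $\mu$.

\section{The Strong Duality Theorem}\label{sec:duality}

\subsection{Measure-Theoretic Preliminaries}

All measures are finite Borel measures, which on a box are the same as Radon measures. We write $\Gamma_+(X\times X)$ for the non-negative measures on $X\times X$, and $\gamma_1,\gamma_2$ for the marginals of such a measure $\gamma$.

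\begin{definition}[Convex Dominance]
For signed measures $\alpha,\beta$ on $X$, we write $\alpha\succeq_{cvx}\beta$ if $\int v\,d\alpha\ge\int v\,d\beta$ for every $v\in\cU$.
\end{definition}

We use three textbook facts.
\begin{itemize}
\item[-] \emph{Jensen.} If a probability measure $\beta$ on $X$ has mean $y$, then $y\in X$ and $v(y)\le\int v\,d\beta$ for every continuous convex $v$.
\item[-] \emph{Arzel\`a--Ascoli.} A sequence in $\cL$ whose members vanish at $\xlow$ has a uniformly convergent subsequence.
\item[-] \emph{Helly.} A sequence of probability measures on a compact box has a subsequence that converges weakly to a probability measure, meaning that the integrals of every continuous function converge.
\end{itemize}

\subsection{Statement and Weak Duality}

\begin{theorem}[Strong Duality; {\cite[Theorem~2]{DDT17}}]\label{thm:duality}
Let $\mu$ be a finite signed measure on the box $X$ with $\mu(X)=0$. Then
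\begin{equation}\label{eq:duality}
\sup_{u\in\cU\cap\cL}\int_X u\,d\mu
=\inf_{\substack{\gamma\in\Gamma_+(X\times X)\\ \gamma_1-\gamma_2\succeq_{cvx}\mu}}\int_{X\times X}\Lone{x-y}\,d\gamma(x,y),
\end{equation}
and both sides are attained. Moreover, some minimizer $\gamma^*$ has $\gamma_1^*=\mu_+$ and $\gamma_2^*\preceq_{cvx}\mu_-$.
\end{theorem}

In particular $\gamma_1^*\succeq_{cvx}\mu_+$ and $\gamma_1^*(X)=\gamma_2^*(X)=\mu_+(X)$, so every assertion of the original statement is included. We begin with the easy inequality.

\begin{lemma}[Weak Duality]\label{lem:weak}
If $u$ and $\gamma$ are feasible for the two sides of~\eqref{eq:duality}, then $\int u\,d\mu\le\int\Lone{x-y}\,d\gamma$.
\end{lemma}

\begin{proof}
$\int u\,d\mu\le\int u\,d(\gamma_1-\gamma_2)=\int(u(x)-u(y))\,d\gamma\le\int\Lone{x-y}\,d\gamma$.
\end{proof}

\subsection{From a Menu to a Transportation Plan}

The next lemma gives the reverse inequality, up to a small error, when the positive mass sits on finitely many points.

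\begin{lemma}\label{lem:finite}
Let $\alpha=\sum_{j=1}^k a_j\delta_{x_j}$, with all $a_j>0$, and $\beta$ be probability measures on $X$, and let $\epsilon>0$. There exist $u\in\cU\cap\cL$ and $z_1,\dots,z_k\in X$ such that
\[
\sum_j a_j\delta_{z_j}\preceq_{cvx}\beta
\qquad\text{and}\qquad
\sum_j a_j\Lone{x_j-z_j}\le\int u\,d(\alpha-\beta)+k\epsilon .
\]
\end{lemma}

\begin{proof}
For a menu of $k$ options $(p_j,t_j)\in[0,1]^n\times\mathbb{R}$, define
\[
\ell_j(y)=p_j\cdot y-t_j,\qquad
u(y)=\epsilon\log\sum_j e^{\ell_j(y)/\epsilon},\qquad
q_j(y)=e^{(\ell_j(y)-u(y))/\epsilon}.
\]
The $q_j$ are positive and sum to $1$, and $\ell_j\le u$. The function $u$ is convex, being a log-sum-exp of affine functions, and its gradient $\sum_j q_jp_j$ lies in $[0,1]^n$. Hence $u\in\cU\cap\cL$. We choose the menu to maximize
\begin{equation}\label{eq:F}
F=\sum_j a_j\ell_j(x_j)-\int u\,d\beta .
\end{equation}

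A maximizer exists. Adding a constant to all prices does not change $F$, so it suffices to search among menus with $\min_j t_j=0$. For these $u\ge0$ on $X$, so $F\le\sum_j a_j(\Lone{x_j}-t_j)$, which tends to $-\infty$ as $\max_j t_j\to\infty$. The search is thus confined to a compact set, and $F$ is continuous. Fix a maximizer. We may differentiate~\eqref{eq:F} under the integral sign, because $u$ is smooth jointly in the menu and the type and $X$ is compact.

\medskip\noindent\textbf{Prices.} We have $0=\partial F/\partial t_j=\int q_j\,d\beta-a_j$. So $d\beta_j=(q_j/a_j)\,d\beta$ defines a probability measure $\beta_j$, and $\sum_j a_j\beta_j=\beta$. Let $y_j\in X$ be the mean of $\beta_j$, and let $z_j\in X$ be the coordinatewise minimum of $x_j$ and $y_j$. For every $v\in\cU$, monotonicity and Jensen's inequality give
\[
\sum_j a_jv(z_j)\le\sum_j a_jv(y_j)\le\sum_j a_j\int v\,d\beta_j=\int v\,d\beta .
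\]
This is the first claim.

\medskip\noindent\textbf{Lotteries.} We have $\nabla_{p_j}F=a_jx_j-\int y\,q_j(y)\,d\beta(y)=a_j(x_j-y_j)$. At a maximum, therefore, $p_j$ equals $1$ in each coordinate where $x_j-y_j$ is positive, and $0$ in each coordinate where it is negative. It follows that
\[
\Lone{x_j-z_j}=p_j\cdot(x_j-y_j)=\ell_j(x_j)-\int\ell_j\,d\beta_j .
\]
Multiply by $a_j$ and sum over $j$. Using $\ell_j\le u$ in the first term and $\ell_j=u-\epsilon\log(1/q_j)$ in the second, we get
\[
\sum_j a_j\Lone{x_j-z_j}\le\int u\,d\alpha-\int u\,d\beta+\epsilon\int\sum_j q_j\log\frac1{q_j}\,d\beta .
\]
Since $q\log(1/q)\le1$ for $q>0$, the last term is at most $k\epsilon$.
\end{proof}

\begin{mdframed}[style=boxed]
{\bf Interpretation of the Objective:} Think of $\alpha$ as $\mu_+$ and of $\beta$ as $\mu_-$. The function $F$ is the primal objective, except that type $x_j$ is made to take option $j$. No incentive constraint for $x_j$ is needed: this type carries positive weight, so letting it choose could only raise the objective. A type $y$ of negative weight takes option $j$ with probability $q_j(y)$. This randomization splits the types who are indifferent between options, and makes $F$ differentiable. The mass at $x_j$ pays to move down to $z_j$. It then moves up to $y_j$ and spreads out to $\beta_j$ for free.
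\end{mdframed}

\subsection{Proof of Theorem~\ref{thm:duality}}

\begin{proof}
If $\mu=0$, take $u^*=0$ and $\gamma^*=0$. Otherwise, rescale $\mu$ so that $\mu_+$ and $\mu_-$ are probability measures.

For each integer $m\ge1$, partition $X$ into finitely many Borel sets of diameter at most $1/m$, and move the $\mu_+$-mass of each set to one of its points. The resulting measures $\alpha^m$ converge weakly to $\mu_+$. Apply Lemma~\ref{lem:finite} to $\alpha=\alpha^m$ and $\beta=\mu_-$, with $\epsilon$ chosen so that $k\epsilon=1/m$. We obtain a function $u^m\in\cU\cap\cL$ and a probability measure $\gamma^m=\sum_j a_j\delta_{(x_j,z_j)}$ on $X\times X$ with
\begin{equation}\label{eq:approx}
\gamma^m_1=\alpha^m,\qquad
\gamma^m_2\preceq_{cvx}\mu_-,\qquad
\int\Lone{x-y}\,d\gamma^m\le\int u^m\,d(\alpha^m-\mu_-)+\frac1m .
\end{equation}
Subtracting a constant from $u^m$ preserves~\eqref{eq:approx}, so we may assume $u^m(\xlow)=0$.

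Along a subsequence, $u^m$ converges uniformly to some $u^*\in\cU\cap\cL$, and $\gamma^m$ converges weakly to some $\gamma^*$. Each relation in~\eqref{eq:approx} compares integrals of continuous functions, so in the limit
\[
\gamma^*_1=\mu_+,\qquad
\gamma^*_2\preceq_{cvx}\mu_-,\qquad
\int\Lone{x-y}\,d\gamma^*\le\int u^*\,d\mu .
\]
The first two relations give $\gamma_1^*-\gamma_2^*\succeq_{cvx}\mu$, so $\gamma^*$ is feasible. By the third and Lemma~\ref{lem:weak}, $u^*$ and $\gamma^*$ are both optimal and their values are equal.
\end{proof}

\section{A Single-Item Illustration}\label{sec:example}

Let one item have a value uniform on $[0,1]$. By~\eqref{eq:transformed}, $\mu_+=\delta_0+\delta_1$ and $\mu_-$ is twice Lebesgue measure. After rescaling, Lemma~\ref{lem:finite} applies with $x_1=0$, $x_2=1$, $a_1=a_2=\frac12$ and $\beta$ uniform.

Both means $y_j$ lie strictly between $0$ and $1$, so the lottery conditions force $p_1=0$ and $p_2=1$. The price conditions ask that each option attract half of $\beta$, which by symmetry means $t_2-t_1=\frac12$. We thus find the monopoly price for every $\epsilon$. We also have $z_1=0$ and $z_2=y_2$, and $y_2\to\frac34$ as $\epsilon\to0$. Undoing the rescaling, the limits are
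\[
u^*(x)=\max\{x-\tfrac12,0\},\qquad \gamma^*=\delta_{(0,0)}+\delta_{(1,3/4)} .
\]
The revenue of $u^*$ and the cost of $\gamma^*$ are both $\frac14$.

\section{Characterizing Optimal Finite Menus}\label{sec:menus}

Now let $\mu$ be the transformed measure~\eqref{eq:transformed}. Consider an IC and IR mechanism whose menu consists of distinct options $(p_1,t_1),\dots,(p_k,t_k)$. Write $\ell_j(x)=p_j\cdot x-t_j$, and let $R_j$ be the measurable set of types that receive option $j$. The utility function is $u=\max_j\ell_j$, and $u=\ell_j$ on $R_j$. The mechanism is in \emph{essential form} if every $R_j$ has positive probability.

\begin{definition}[Optimal Menu Conditions]
Let $\mathcal{C}_j$ be the set of continuous convex functions on $X$ that are non-decreasing in each coordinate where $p_j$ is $0$ and non-increasing in each coordinate where $p_j$ is $1$. The \emph{optimal menu conditions} require that
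\[
\int_{R_j}h\,d\mu\le0\qquad\text{for all $j$ and all }h\in\mathcal{C}_j .
\]
\end{definition}

In the notation of~\cite{DDT17}, these are the relations $\mu_+|_{R_j}\preceq_{cvx(\vec v)}\mu_-|_{R_j}$.

\begin{theorem}[Optimal Menus; {\cite[Theorem~3]{DDT17}}]\label{thm:menu}
An IC and IR mechanism with a finite menu, in essential form and with $u(\xlow)=0$, is optimal if and only if it satisfies the optimal menu conditions.
\end{theorem}

\begin{remark}
The normalization $u(\xlow)=0$ is made in Section~2 of~\cite{DDT17} and holds in every optimal mechanism. We state it explicitly because the conditions cannot detect an equal reduction in all prices.
\end{remark}

The proof of sufficiency below, and the observation that ties carry no negative mass, are from~\cite{DDT17}. For necessity we perturb one option by a convex function. Perturbing it by a constant gives the first-order condition for prices of Manelli and Vincent~\cite{MV06}.

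\begin{proof}[Proof of Theorem~\ref{thm:menu}]
\textbf{Sufficiency.} If $w\in\cU\cap\cL$, then $w-\ell_j\in\mathcal{C}_j$ for every $j$. Hence $\int(w-u)\,d\mu=\sum_j\int_{R_j}(w-\ell_j)\,d\mu\le0$.

\medskip\noindent\textbf{Necessity.} Let $T$ be the set of types with more than one best option. It is covered by finitely many hyperplanes $\{\ell_j=\ell_r\}$ with $j\ne r$. No such hyperplane contains a facet of $X$, since $R_j$ and $R_r$ have positive volume and lie on opposite sides of it. So $T$ has zero volume and $\sigma(T\cap\partial X)=0$. As the point mass in~\eqref{eq:transformed} is positive, $\mu_-(T)=0$.

Fix $j$ and a Lipschitz function $h\in\mathcal{C}_j$. For small $s>0$, all difference quotients of the convex function $\ell_j+sh$ along coordinate directions lie in $[0,1]$, by the definition of $\mathcal{C}_j$. Therefore
\[
u_s=\max\Big\{\ell_j+sh,\ \max_{r\ne j}\ell_r\Big\}\in\cU\cap\cL .
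\]
The quotients $(u_s-u)/s$ are bounded in absolute value by $\max|h|$, and converge pointwise as $s\downarrow0$. Their limit $g$ equals $h$ where option $j$ is the only best option, $\max\{h,0\}$ where it is one of several, and $0$ elsewhere. Optimality of $u$ and dominated convergence give $\int g\,d\mu\le0$. The function $g-h\,\mathbb{I}_{R_j}$ is non-negative and vanishes outside $T$. Since $\mu_-(T)=0$, we conclude that
\[
\int_{R_j}h\,d\mu\le\int g\,d\mu\le0 .
\]

Finally, any $h\in\mathcal{C}_j$ is the uniform limit, as $\eta\downarrow0$, of the functions $x\mapsto h((1-\eta)x+\eta c)$, where $c$ is the center of $X$. These lie in $\mathcal{C}_j$. They are Lipschitz because a convex function is Lipschitz on compact subsets of the interior of its domain. So the inequality extends to $h$.
\end{proof}

\section{Conclusions}

For one additive buyer with types in a bounded box, the transportation plans that certify optimal mechanisms can be obtained as limits from the first-order conditions of the finite-dimensional objective~\eqref{eq:F}. The conditions for prices give the dominance constraint, and the conditions for lotteries close the duality gap. Our passage to the limit uses compactness of the type space, and we make no claim about unbounded types or several buyers. It would be interesting to know whether the multi-bidder duality of~\cite{KSTZ22} has a proof of the same kind.

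\end{document}
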